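# Inner Approximation over the Weakly Efficient Set: Exactly Efficient Solutions for Almost All Criteria

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inner approximation method of Yamada, Tanino and Inuiguchi minimizes a convex cost over a weakly efficient set in the limit, but its finite stopping rule gives up weak efficiency. We consider $K\ge2$ continuous concave criteria on a compact convex set, Lipschitz convex costs, and exactly solved convex subproblems. For almost every linear part of the criteria, one extra subproblem per iteration makes the method stop at an exactly efficient $\varepsilon$-optimal point. If the linear part is bounded and random with bounded conditional densities, the expected number of iterations is $O(\varepsilon^{-(K-1)})$, even if the cost is chosen afterwards. A variant needs only this many subproblems in total. For a fixed linear cost and a uniform perturbation of size $\sigma$ along the cost vector, the bound falls to $(\sigma\varepsilon)^{-(K-1)/2}$ up to logarithms. Both exponents are optimal among deterministic algorithms that access the feasible set through convex subproblems and never return a wrong answer. No such algorithm stops on every instance.

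**Key words:** Weakly Efficient Set, Global Optimization, Inner Approximation Method, Smoothed Complexity

## 1. Introduction

We study the multiobjective programming problem

$$(MOP)\begin{cases}\text{maximize}& F_i(x)=G_i(x)+\langle c^i,x\rangle,\quad i=1,\dots,K,\\ \text{subject to}& x\in X\subset\mathbb R^n,\end{cases}$$

with $K\ge2$. Write $F(x)=G(x)+Ax$, where $A$ has rows $c^i$. A point $x\in X$ is *weakly efficient* if no $x'\in X$ has $F_i(x')>F_i(x)$ for all $i$. It is *efficient* if $x'\in X$ and $F(x')\ge F(x)$ imply $F(x')=F(x)$. Let $X_e$ be the weakly efficient set. With $\|\cdot\|$ the maximum norm, our standing assumptions are:

(A1) $X\subset[-1,1]^n$ is nonempty, compact and convex, and each $G_i$ is continuous and concave on $X$.

(A2) $\|F(x)\|\le R$ and $\|Ax\|\le R$ for all $x\in X$, where $R\ge1$.

The numerical bounds only fix the scale. Given $X$, $G$ and $R$, let $\mathcal A$ be the set of matrices satisfying (A2).

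Our aim is to minimize a convex cost over $X_e$; see Yamamoto (2002) for a survey. For linear criteria, Thach et al. (1996) treated polytopes, and Yamada et al. (2000) gave an inner approximation method for compact convex sets with differentiable constraints. Their main theorem (Theorem 3.6) says that all accumulation points of the iterates are optimal. It gives no rate, and a stopped run need not produce a point of $X_e$. Ando et al. (2011) extended the method to general ordering cones.

More recently, Huang et al. (2025) obtained convergent semidefinite hierarchies for polynomial data under nonsingularity assumptions. Roy et al. (2023) obtained rates of convergence to stationarity for smooth, strongly convex minimization criteria. The Pareto frontier can be approximated within $\delta$ in $O(\delta^{-(K-1)/2})$ iterations (Ararat et al. (2024); see also Lotov et al. (2004)). That error is measured in criterion space, however, and does not control the distance to $X_e$.

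We prove the following for fixed $K$ and $R$.

1. The convergence theorem holds under (A1), (A2) for every Lipschitz convex cost. For almost every $A$, an added test makes the method stop at an exactly efficient $\varepsilon$-optimal point. For random $A$ with bounded conditional densities this takes $O(\varepsilon^{-(K-1)})$ iterations in expectation, uniformly over costs with a given Lipschitz constant (Theorems 3.1 and 4.1).
2. In the same model, a variant solves $O(\varepsilon^{-(K-1)})$ convex subproblems in total (Theorem 5.1).
3. For a fixed linear cost, with the criteria perturbed uniformly along the cost vector, the exponent is halved up to logarithms, and the bound does not involve $n$ (Theorem 6.1).
4. For deterministic algorithms based on convex subproblems, neither exponent can be lowered, and "almost every" cannot be replaced by "every" (Theorem 7.1).

The qualitative background is the theorem that almost all shadow boundaries of a convex body are sharp (Ewald et al. (1970), Zalgaller (1972)). From Ewald et al. we take the idea of measuring chord directions by volumes of Macbeath regions. Lemma 3.1 adapts the packing argument of Dudley (1974). Pairing caps with polar regions, as in Section 6, follows Arya et al. (2012). The probabilistic model is that of smoothed analysis (Spielman and Teng (2004), Beier and Vöcking (2006)).

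Section 2 states the problem. Sections 3 and 4 treat the algorithm and its termination. Section 5 removes redundant subproblems, Section 6 treats fixed linear costs, and Section 7 gives the lower bounds.

We write $|\cdot|$ for the Euclidean norm, $\mathbf 1=(1,\dots,1)$ and $\Delta=\{\lambda\in\mathbb R^K_+:\langle\lambda,\mathbf 1\rangle=1\}$. Interior, boundary, convex hull, volume and polar are denoted by int, bd, co, vol and $^\circ$. The relation $\lesssim$ hides factors depending only on $K$, $R$ and a fixed parameter $\kappa\in(0,1/2]$.

## 2. The Problem and Some Facts on Convex Bodies

The problem to be solved is

$$(OES)\begin{cases}\text{minimize}& f(x)\\ \text{subject to}& x\in X_e,\end{cases}$$

where

(B) $f$ is convex, and $|f(x)-f(x')|\le L\|x-x'\|$ on $X$, with $L>0$.

The set $X_e$ is nonempty and compact. Let $v$ be the optimal value. A point of $X_e$ with cost at most $v+\varepsilon$ is called an *$\varepsilon$-solution*.

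The set $Y=F(X)-\mathbb R^K_+$ is closed and convex. For $\lambda\ge0$ put

$$h(\lambda)=\max_{x\in X}\langle\lambda,F(x)\rangle,\qquad d_\lambda(y)=h(\lambda)-\langle\lambda,y\rangle .$$

Then $d_\lambda\ge0$ on $Y$, and by separation

$$x\in X_e\iff F(x)\notin\operatorname{int}Y\iff d_\lambda(F(x))=0\text{ for some }\lambda\in\Delta. \tag{1}$$

A *lift* of $x\in X$ is a maximizer of $\langle\mathbf 1,F(e)\rangle$ over $\{e\in X:F(e)\ge F(x)\}$. This convex problem is the test of Benson (1978). Every lift is efficient.

For a convex body $M\subset\mathbb R^q$ with centroid $b$, let $M'=(M+b)/2$. For $z\in M$, let $\operatorname{Mac}_M(z)=(M-z)\cap(z-M)$ be the Macbeath region, centered at the origin. We use three standard facts (see Schneider (2014)).

(F1) $M-M\subset(q+1)(M-b)$. Hence $z+(M-M)/(2q+2)\subset M$ for every $z\in M'$.

(F2) If $M=-M$, then $\operatorname{vol}M\cdot\operatorname{vol}M^\circ$ lies between two positive constants depending only on $q$.

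(F3) For $a\in\mathbb R^K$ let $\pi_a(y,t)=y+ta$. If $Q\subset\mathbb R^K\times\mathbb R$ is compact and convex, then $a\mapsto\operatorname{vol}\pi_a(Q)$ is convex, by Cauchy's projection formula.

## 3. An Inner Approximation Method with Lifting

### 3.1. SEPARATED FAMILIES

Consider finitely many triples $(\lambda^k,y^k,r_k)$ with $\lambda^k\in\Delta$, $y^k\in Y\cap[-3R,R]^K$ and $0<r_k\le2R$. Write $d_k=d_{\lambda^k}$. We call the family *separated* if

(S1) $d_k(y^k)\le(1-\kappa)r_k$ for every $k$;

(S2) for $j\ne k$, either $d_j(y^k)\ge r_j$ or $d_k(y^j)\ge r_k$.

**LEMMA 3.1.** *For $\delta>0$, a separated family has $\lesssim\delta^{-(K-1)/2}$ members with $r_k>\delta$.*

*Proof.* By summation over $r=2^i\delta<2R$, it suffices to show that $\lesssim r^{-(K-1)/2}$ members have $r<r_k\le2r$. Let $P$ be the orthogonal projection onto $\mathbf 1^\perp$. The points $\lambda^k+Py^k$ lie in a bounded part of a hyperplane, which is covered by $\lesssim r^{-(K-1)/2}$ sets of diameter $\sqrt r$. We show that each set accounts for $\lesssim1$ members.

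Give one of these members the index $0$, and put $\xi^k=\lambda^k-\lambda^0$ and $\zeta^k=P(y^k-y^0)$. Then $|\xi^k+\zeta^k|^2\le r$, and

$$r/4\ge\langle\xi^k,\zeta^k\rangle=d_k(y^0)+d_0(y^k)-d_k(y^k)-d_0(y^0)\ge-4r .$$

Thus $|\xi^k|^2+|\zeta^k|^2\le9r$ and $0\le d_0(y^k)\le5r$. So the vectors $w^k=(\zeta^k/\sqrt r,\ d_0(y^k)/r)$ are uniformly bounded. If $d_j(y^k)\ge r_j$, then

$$\kappa r\le d_j(y^k)-d_j(y^j)=d_0(y^k)-d_0(y^j)+\langle\xi^j,\zeta^j-\zeta^k\rangle\le4r|w^j-w^k| .$$

By (S2), the $w^k$ are therefore at least $\kappa/4$ apart. □

**LEMMA 3.2.** *Let $\theta=\kappa/4$. For a separated family, the sets $(1-\theta)y^k+\theta\{y\in Y:d_k(y)\le2r_k\}$ are pairwise disjoint, and $d_k<r_k$ on the $k$th set.*

*Proof.* On the $j$th set, $d_j\le((1-\theta)(1-\kappa)+2\theta)r_j<(1-\theta)r_j$. If $d_j(y^k)\ge r_j$, then $d_j\ge(1-\theta)r_j$ on the $k$th set. □

### 3.2. THE ALGORITHM AND ITS CONVERGENCE

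For a nonempty finite set $V_k\subset X$, put

$$I_k=\operatorname{co}F(V_k)-\mathbb R^K_+\subset Y,\qquad\beta_k(\lambda)=\max_{z\in V_k}\langle\lambda,F(z)\rangle .$$

The relaxed problem $(P_k)$ minimizes $f$ over $\{x\in X:F(x)\notin\operatorname{int}I_k\}$. By (1), this set contains $X_e$. It is the union of the convex sets $\{x\in X:\langle\lambda,F(x)\rangle\ge\beta_k(\lambda)\}$ over the facet normals $\lambda\in\Delta$ of $I_k$. So $(P_k)$ amounts to one convex problem per facet.

**ALGORITHM IAM-L**

**Initialization.** Choose a nonempty finite set $V_1\subset X$ and set $k\leftarrow1$.

**Step 1.** Find a solution $x(k)$ of $(P_k)$ and $\lambda^k\in\Delta$ with $\langle\lambda^k,F(x(k))\rangle\ge\beta_k(\lambda^k)$.

**Step 2.** Compute a lift $e^k$ of $x(k)$. If $f(e^k)-f(x(k))\le\varepsilon$, return $e^k$.

**Step 3.** Let $\delta_k=h(\lambda^k)-\beta_k(\lambda^k)$. If $\delta_k=0$, return $x(k)$. Otherwise choose $z^k\in X$ with $\langle\lambda^k,F(z^k)\rangle\ge\beta_k(\lambda^k)+\kappa\delta_k$. Set $V_{k+1}=V_k\cup\{z^k\}$ and $k\leftarrow k+1$, and go to Step 1.

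**REMARK 3.1.** With Step 2 omitted, this scheme includes the algorithm of Yamada et al. (2000). There $G=0$, $X=\{p\le0\}$ with $p$ convex, and $\mu=-p(0)>0$. Also $X\subset\varrho\operatorname{co}V_1$ for some $\varrho$. Their vertex $v^k$ has the form $A^{T}\lambda^k/\beta_k(\lambda^k)$, and their $z^k$ minimizes $\max\{p(x),1-\langle v^k,x\rangle\}$.

Let $\hat x$ maximize $\langle v^k,\cdot\rangle$ on $X$. The maximum is $1+g\le\varrho$, where $g=\delta_k/\beta_k(\lambda^k)$. At the point $\frac{1+\mu}{1+\mu+g}\hat x$, both functions are at most $-\mu g/(1+\mu+g)$. Hence $z^k$ satisfies Step 3 with $\kappa=\min\{1/2,\mu/(\mu+\varrho)\}$, which does not depend on $A$ or $f$.

**THEOREM 3.1.** *Assume (A1), (A2) and (B). Any point returned by Algorithm IAM-L is an $\varepsilon$-solution. In an infinite run, with or without Step 2, $f(x(k))\uparrow v$ and every accumulation point of $\{x(k)\}$ solves (OES).*

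*Proof.* The feasible sets of the $(P_k)$ decrease and contain $X_e$. So $f(x(k))$ is nondecreasing and at most $v$. Moreover,

$$d_k(F(x(k)))\le\delta_k. \tag{2}$$

Together with (1), this gives the first assertion.

The triples $(\lambda^k,F(z^k),\delta_k)$ of completed iterations are separated. Indeed, Step 3 gives (S1), and for $j<k$ the inclusion $z^j\in V_k$ gives $d_k(F(z^j))\ge\delta_k$. By Lemma 3.1, $\delta_k\to0$ in an infinite run. Passing to a convergent subsequence of weights in (2) shows that every accumulation point lies in $X_e$. Its cost is at most $v$, hence equal to $v$. □

## 4. Finite Termination without Compromise

Let $\eta>0$ and $1\le m\le n$. Call a triple $(\lambda^k,y^k,r_k)$ *$(\eta,m)$-long* if there are $x,e\in X$ with

$$d_k(F(x))\le2r_k,\qquad F(e)\ge F(x),\qquad|e_m-x_m|\ge\eta .$$

Let $N(A,\eta)$ be the supremum of the sizes of separated families in which each member is $(\eta,m)$-long for some $m$. Define $N_m(A,\eta,\delta)$ likewise, with $m$ fixed and all $r_k\le\delta$. These functions are Borel on $\mathcal A$, because their superlevel sets are projections of $\sigma$-compact sets. By Lemma 3.1,

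$$N(A,\eta)\lesssim\delta^{-(K-1)/2}+\sum_{m=1}^nN_m(A,\eta,\delta). \tag{3}$$

Fix all columns of $A$ except the $m$th, which we call $a$. Let $A_0$ be $A$ with this column replaced by zero. The compact convex set

$$Z=\{(A_0x+g,\ x_m):x\in X,\ -4R\mathbf 1\le g\le G(x)\}\subset\mathbb R^{K+1}$$

does not depend on $a$. Whenever $A\in\mathcal A$, we have $\pi_a(Z)\subset Y\cap[-5R,R]^K$, and

$$x\in X,\quad -3R\mathbf 1\le y\le F(x)\quad\Longrightarrow\quad(y-x_ma,\ x_m)\in Z. \tag{4}$$

For (4), take $g=y-Ax$.

**LEMMA 4.1.** *With the other columns fixed,*

$$\int_{\{a:A\in\mathcal A\}}N_m(A,\eta,\delta)\,da\lesssim\delta\,\eta^{-(K+1)} .$$

*Moreover, for almost every such $a$, the conditions $x\in X_e$, $e\in X$, $F(e)\ge F(x)$ imply $e_m=x_m$.*

*Proof.* We may assume that some $a$ is admissible and that $x_m$ is not constant on $X$. Then $Z$ has interior points. Let

$$\Sigma=\{z\in\operatorname{int}Z:z+\delta(\mathbf 1,0)\notin Z\}.$$

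For admissible $a$, the shear $(y,t)\mapsto(y+ta,t)$ preserves volume, fixes $(\mathbf 1,0)$, and maps $Z$ into $[-5R,R]^K\times[-1,1]$. Each line parallel to $(\mathbf 1,0)$ meets $\Sigma$ in length at most $\sqrt K\delta$. Hence $\operatorname{vol}\Sigma\lesssim\delta$.

Fix $a$ and a family counted by $N_m$. By (4), there are $\hat y^k\in Z$ with $\pi_a\hat y^k=y^k$. Put

$$Q_k=\{z\in Z:d_k(\pi_az)\le2r_k\},\qquad M_k=(1-\theta)\hat y^k+\theta Q_k .$$

By Lemma 3.2, the convex bodies $M_k$ are disjoint, and $d_k\circ\pi_a<r_k\le\delta$ on $M_k$. The affine function $d_k\circ\pi_a$ is nonnegative on $Z$. It follows that every $z\in M_k'$ lies in $\Sigma$ and satisfies $z+\operatorname{Mac}_Z(z)\subset Q_k$. In particular,

$$\operatorname{vol}\operatorname{Mac}_Z(z)\lesssim\operatorname{vol}M_k'.$$

Let $x,e$ witness that the $k$th triple is long. By (4), $Q_k$ contains $(F(x)-x_ma,x_m)$ and $(F(x)-e_ma,e_m)$. So $\eta(-a,1)\in Q_k-Q_k$. By (F1), $\eta'(-a,1)\in\operatorname{Mac}_Z(z)$ for all $z\in M'_k$, where $\eta'=\theta\eta/(2K+4)$. Integrating over the disjoint sets $M_k'$ gives

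$$N_m(A,\eta,\delta)\lesssim\int_\Sigma\frac{\chi[\eta'(-a,1)\in\operatorname{Mac}_Z(z)]}{\operatorname{vol}\operatorname{Mac}_Z(z)}\,dz, \tag{5}$$

where $\chi$ is $1$ if the condition holds and $0$ otherwise.

Now fix $z$, and let $\omega$ be the measure of $\{a:\eta'(-a,1)\in\operatorname{Mac}_Z(z)\}$. The cone from the origin over the section of $\operatorname{Mac}_Z(z)$ at height $\eta'$ lies in $\operatorname{Mac}_Z(z)$. Its volume is $\omega\eta'^{K+1}/(K+1)$. So the integral over $a$ of the integrand in (5) is at most $(K+1)\eta'^{-(K+1)}$. This proves the estimate.

Finally, suppose that $x\in X_e$, $F(e)\ge F(x)$ and $|e_m-x_m|\ge\eta$. With $\lambda$ from (1), the single triple $(\lambda,F(x),\delta)$ shows that $N_m(A,\eta,\delta)\ge1$ for all small $\delta$. By the estimate, such $a$ form a null set. Take the union over $\eta=1,1/2,1/3,\dots$ □

Call a random matrix $A\in\mathcal A$ *$\rho$-diffuse* if each column, conditionally on the others, has a density bounded by $\rho$. For example, independent entries with densities at most $\phi$ give $\rho=\phi^K$.

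**THEOREM 4.1.** *Fix $X$ and $G$ satisfying (A1).*

(i) *For almost every $A$, every weakly efficient point is efficient. For these $A$, every $f$ satisfying (B) and every $\varepsilon>0$, Algorithm IAM-L returns an efficient $\varepsilon$-solution within $1+N(A,\varepsilon/L)<\infty$ iterations.*

(ii) *If $A$ is $\rho$-diffuse, then*

$$\mathbb E\,N(A,\varepsilon/L)\lesssim(n\rho)^{\frac{K-1}{K+1}}\,(L/\varepsilon)^{K-1}.$$

*In particular, the bound holds even if $f$ is chosen after $A$ is known.*

*Proof.* In a completed iteration, $f(e^k)-f(x(k))>\varepsilon$, so $\|e^k-x(k)\|>\varepsilon/L$. By (2), the separated family in the proof of Theorem 3.1 is therefore counted by $N(A,\varepsilon/L)$.

By Lemma 4.1, Fubini's theorem and (3), almost every $A\in\mathcal A$ has two properties. First, each $x\in X_e$ is its own lift, and so is efficient. Second, $N(A,\eta)<\infty$ for all rational $\eta>0$, and hence for all $\eta>0$ by monotonicity. Letting $R$ run through the integers proves (i).

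For (ii), the same results give

$$\mathbb E\,N(A,\eta)\lesssim\delta^{-(K-1)/2}+n\rho\,\delta\,\eta^{-(K+1)}.$$

Take $\delta=\eta^2(n\rho)^{-2/(K+1)}$. □

**COROLLARY 4.1.** *For almost every $A$ and every $f$ satisfying (B), the iterates without Step 2 satisfy*

$$0\le v-f(x(k))=O\big(L(\log k/k)^{1/(K-1)}\big),$$

*with a constant that depends on (MOP) and $\kappa$ but not on $f$. This applies to the unmodified algorithm of Yamada et al. (2000).*

*Proof.* In (3) take $\eta=2^{-i}$ and $\delta=\eta^2i^{-2/(K-1)}$, and divide by $i\eta^{-(K-1)}$. The first term is bounded. The second has integral $O(i^{-1-2/(K-1)})$ over any bounded part of $\mathcal A$, and this is summable in $i$. Hence, for almost every $A$, we have $N(A,\eta)=O(\eta^{-(K-1)}\log(2/\eta))$ for $\eta\le1$.

If $v-f(x(k))>L\eta$, then every earlier iterate is farther than $\eta$ from its lift. So $k-1\le N(A,\eta)$, and the rate follows. □

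## 5. Avoiding Redundant Subproblems

Problem $(P_k)$ requires a subproblem for every facet of $I_k$. We avoid this by also keeping an outer approximation of the image of a level set of $f$. Two simultaneous approximations were used for d.c. programs by Bigi et al. (2010). From now on $\kappa=1/2$.

**PROCEDURE TEST$(A,s)$**

**Initialization.** Let $V_1$ consist of one point of $X$. Set $O_1=[-R,R]^K$ and $k\leftarrow1$.

**Step 1.** If $O_k\subset\operatorname{int}I_k$, stop. Otherwise choose $q^k\in O_k\setminus\operatorname{int}I_k$. Find $t\ge0$ with $\bar q^k=q^k-t\mathbf 1\in\operatorname{bd}I_k$, and $\lambda^k\in\Delta$ with $\langle\lambda^k,\bar q^k\rangle=\beta_k(\lambda^k)$.

**Step 2.** Let $x(k)$ maximize $\langle\lambda^k,F\rangle$ on $\{x\in X:f(x)\le s\}$; stop if this set is empty. Let $z^k$ maximize $\langle\lambda^k,F\rangle$ on $X$.

**Step 3.** Set $V_{k+1}=V_k\cup\{z^k\}$ and $O_{k+1}=\{y\in O_k:\langle\lambda^k,y\rangle\le\langle\lambda^k,F(x(k))\rangle\}$. Set $k\leftarrow k+1$ and go to Step 1.

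Step 1 involves only known polyhedra in $\mathbb R^K$. Each $O_k$ contains $F(x)$ for all $x\in X$ with $f(x)\le s$. So by (1), *if the procedure stops, then $v>s$.*

**LEMMA 5.1.** *Let $\gamma_k=d_k(F(x(k)))$. The iterations with $\gamma_k>0$ can be assigned triples $(\lambda^k,y^k,r_k)$, with $\gamma_k\le2r_k$, that form two separated families.*

*Proof.* Put $\delta_k=d_k(\bar q^k)=h(\lambda^k)-\beta_k(\lambda^k)$. If $\delta_k>\gamma_k/2$, use $(\lambda^k,F(z^k),\delta_k)$. These triples are separated as in Theorem 3.1.

Otherwise use $(\lambda^k,\bar q^k,\gamma_k)$, which satisfies (S1). In Step 1 we have $t\le2R$, so $\bar q^k\in Y\cap[-3R,R]^K$. For $j<k$, the relations $\bar q^k\le q^k\in O_{j+1}$ give $d_j(\bar q^k)\ge\gamma_j$. This is (S2). □

**THEOREM 5.1.** *Assume (A1), let $A$ be $\rho$-diffuse, and let $0<\varepsilon\le L$. There is a deterministic algorithm that almost surely returns an efficient $\varepsilon$-solution for every $f$ satisfying (B). It solves at most $T(A)$ convex subproblems, where $T(A)$ does not depend on $f$ and*

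$$\mathbb E\,T(A)\lesssim(1+n\rho)^{\frac{K-1}{K+1}}(L/\varepsilon)^{K-1}.$$

*Proof.* Maintain an efficient point $e$ and numbers $l,w$ with $l\le v\le f(e)\le l+w$. Initially $e$ is any lift, $w=2L$ and $l=f(e)-w$.

While $w>\varepsilon$, run TEST$(A,l+w/3)$ and lift each $x(k)$ to $e^k$. If $f(e^k)\le l+2w/3$, interrupt the run and set $e\leftarrow e^k$. If the procedure stops, set $l\leftarrow l+w/3$. In both cases replace $w$ by $2w/3$. This preserves the invariant.

An iteration that causes no interruption has $\|e^k-x(k)\|>w/(3L)$. Almost surely each point of $X_e$ is its own lift, so such an iteration has $\gamma_k>0$. By Lemma 5.1, the run has at most $2N(A,w/(3L))+1$ iterations, each with at most three subproblems. Sum Theorem 4.1(ii) over $w=2L(2/3)^i>\varepsilon$. □

## 6. A Linear Cost Fixed in Advance

In this section $f(x)=x_n$. The last column $a$ of $A$ is uniformly distributed on an axis-parallel cube $\mathcal C$ of side $\sigma\le1$, and (A2) holds for $a\in\mathcal C$. All other data are fixed. Replacing $R$ by $R+7$, we may assume that (A2) holds within distance $7\sigma$ of the center of $\mathcal C$. We write $F_a$ and $v(a)$ to show the dependence on $a$.

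Let $\lambda\ge0$. Suppose that $x$ maximizes $\langle\lambda,F_a\rangle$ on $X$ up to an error $\gamma$, and that $x'$ maximizes $\langle\lambda,F_{a'}\rangle$ exactly. Adding the two inequalities gives

$$\langle\lambda,a-a'\rangle(x'_n-x_n)\le\gamma. \tag{6}$$

For $\lambda\in\Delta$, the maximizers of $\langle\lambda,F_a\rangle$ depend only on $u=\langle\lambda,a\rangle$. By (6) with $\gamma=0$, the set of $u$ for which all maximizers have $x_n>s$ is closed under increasing $u$. Intersecting over $\lambda$, we see that

$$E(s)=\text{closure of }\{a\in\mathbb R^K:v(a)>s\}$$

is convex and satisfies $E(s)+\mathbb R^K_+\subset E(s)$. These sets decrease in $s$.

Fix $0<\ell\le1$ and $0<\gamma\le\sigma\ell$, and put $\nu=6\gamma/\ell$. Let $M(a,\gamma)$ be the largest size of a separated family for $F_a$, with all $r_k\in(\gamma,2\gamma]$, such that for some $s\in\ell\mathbb Z$:

- $a+\nu\mathbf 1\in E(s+\ell)$;
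- for each $k$ there is $x\in X$ with $x_n\le s$ and $d_k(F_a(x))\le2r_k$.

**LEMMA 6.1.** *For $0\le\tau\le\sigma$, the function $M(\cdot,\gamma)$ has a measurable majorant whose mean over $\mathcal C+\tau\mathbf 1$ is*

$$\lesssim(\sigma\ell)^{-(K-1)/2}\log^{1/2}(2+\sigma\ell/\gamma).$$

*Proof.* Take $Z$ from Section 4 with $m=n$. Put $Y_a=\pi_a(Z)$ and $\Lambda=\{\lambda\ge0:1/2\le\langle\lambda,\mathbf 1\rangle\le2\}$. For $\lambda\in\Lambda$ let

$$B(\lambda,a)=\{y\in Y_a:d_\lambda(y)\le6\gamma\},\qquad b(\lambda,a)=\operatorname{vol}B(\lambda,a).$$

For fixed $\lambda$, use the coordinates $p=p(a)=(a_2-a_1,\dots,a_K-a_1)$ and $u=\langle\lambda,a\rangle$, with inverse $a(p,u)$. The Jacobian has modulus $\langle\lambda,\mathbf 1\rangle\in[1/2,2]$. Let $\bar a$ be the center of $\mathcal C+\tau\mathbf 1$. On this cube,

$$p\in\Pi=p(\bar a)+[-\sigma,\sigma]^{K-1},\qquad|u-\langle\lambda,\bar a\rangle|\le\sigma .$$

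All integrals in $(\lambda,u)$ below are over $\lambda\in\Lambda$ and this range of $u$. For such $(\lambda,u)$, we have $\|a(p,u)-\bar a\|\le6\sigma$ whenever $\|p-p(\bar a)\|\le2\sigma$.

The sets $E(s)$, $s\in\ell\mathbb Z$, form a finite chain that includes $\emptyset$. Let $E(\lambda,u)$ be the largest of them contained in $\{a':\langle\lambda,a'\rangle\ge u-\nu\}$. Define the convex set

$$S(\lambda,u)=\{p\in\Pi:a(p,u)+\nu\mathbf 1\in E(\lambda,u)\},$$

and let $\alpha(\lambda,u)$ be its $(K-1)$-dimensional volume.

*(a) Reduction to an integral.* We claim that

$$M(a,\gamma)\lesssim\gamma^{-K}\int_\Lambda b(\lambda,a)\,\chi[p(a)\in S(\lambda,\langle\lambda,a\rangle)]\,d\lambda. \tag{7}$$

Take a family counted by $M(a,\gamma)$. With $c=1/(12RK)$, put

$$B_k=\{y\in Y_a:d_k(y)\le2r_k\},\qquad W_k=\lambda^k+c\gamma\mathbf 1+c\gamma(B_k-B_k)^\circ .$$

By (F1) and (F2), $\operatorname{vol}B_k\cdot\operatorname{vol}W_k\gtrsim\gamma^K$.

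Choose $y^*\in F_a(X)$ with $d_k(y^*)=0$. By (4), lowering the $i$th coordinate of $y^*$ by $\min\{R,2\gamma/\lambda_i^k\}$ keeps it in $B_k$. So each vector of $c\gamma(B_k-B_k)^\circ$ has $i$th coordinate at most $c(\gamma+\lambda^k_i/2)$ in modulus. It follows that $W_k\subset\Lambda$.

Let $\lambda=\lambda^k+\xi\in W_k$. Then $|\langle\xi,y-y^*\rangle|\le\gamma$ on $B_k$. For $y\in Y_a\setminus B_k$, contraction toward $y^*$ gives $\langle\xi,y-y^*\rangle\le\gamma d_k(y)/(2r_k)\le d_k(y)$. Hence $h(\lambda)\le\langle\lambda,y^*\rangle+\gamma$, and so $B_k\subset B(\lambda,a)$.

In particular, some $x$ with $x_n\le s$ maximizes $\langle\lambda,F_a\rangle$ up to $6\gamma$. By (6), $\langle\lambda,a-a'\rangle\le\nu$ for all $a'\in E(s+\ell)$. Thus $E(s+\ell)\subset E(\lambda,\langle\lambda,a\rangle)$, and the indicator in (7) equals $1$ on $W_k$.

By Lemma 3.2, the $B_k$ contain disjoint homothetic copies of ratio $\theta$. Therefore $\sum_{k:\lambda\in W_k}\operatorname{vol}B_k\lesssim b(\lambda,a)$. Integrating in $\lambda$ proves (7).

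*(b) The caps of $Y_a$.* Let $\|a-\bar a\|\le6\sigma$ and $y\in B(\lambda,a)'$. By (F1), $b(\lambda,a)\lesssim\operatorname{vol}\operatorname{Mac}_{Y_a}(y)$. Since $d_\lambda(y)\le6\gamma$, we also have $\lambda\in6\gamma\operatorname{Mac}_{Y_a}(y)^\circ$ and $y+13\gamma\mathbf 1\notin Y_a$. The last condition confines $y$ to a set of volume $\lesssim\gamma$ that does not depend on $\lambda$. By Fubini's theorem and (F2),

$$\int_\Lambda b(\lambda,a)^2d\lambda=2^K\int_\Lambda\int_{B(\lambda,a)'}b(\lambda,a)\,dy\,d\lambda\lesssim\gamma^{K+1}.$$

The set $B(\lambda,a)$ is the image under $\pi_a$ of a cap of $Z$ that depends only on $(\lambda,u)$. By (F3), $b(\lambda,a(p,u))$ is convex in $p$. Let $\bar b(\lambda,u)$ be its maximum on $\Pi$. Jensen's inequality, on a cube centered at the maximizer, gives

$$\bar b(\lambda,u)^2\lesssim\sigma^{-(K-1)}\int_{\|p-p(\bar a)\|\le2\sigma}b(\lambda,a(p,u))^2dp .$$

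Returning to the variable $a$, we obtain

$$\iint\bar b^{\,2}\,du\,d\lambda\lesssim\sigma\gamma^{K+1}. \tag{8}$$

*(c) The sections of $E(s)$.* For $t>0$, let $\Omega_t$ be the part of the domain of integration where $\alpha>t$. Let $\Gamma(a)$ be the set of $\lambda$ with $(\lambda,\langle\lambda,a\rangle)\in\Omega_t$ and $p(a)\in S(\lambda,\langle\lambda,a\rangle)'$. Then

$$t\operatorname{vol}\Omega_t\lesssim\int_{\|a-\bar a\|\le6\sigma}\operatorname{vol}\Gamma(a)\,da .$$

If $\Gamma(a)\neq\emptyset$, choose $\lambda^0\in\Gamma(a)$ for which $E(\lambda^0,\langle\lambda^0,a\rangle)$ is smallest. By (F1), this set contains $a+\nu\mathbf 1+D$, where $D=-D$ is a convex subset of $(\lambda^0)^\perp$ of $(K-1)$-volume $\gtrsim t$.

By minimality, $E(\lambda,\langle\lambda,a\rangle)$ contains $a+\nu\mathbf 1+D$ for every $\lambda\in\Gamma(a)$. Hence $|\langle\lambda,\cdot\rangle|\le3\nu$ on $D$. Since $|\lambda|\le2$, (F2) in $(\lambda^0)^\perp$ gives $\operatorname{vol}\Gamma(a)\lesssim\nu^{K-1}/t$. Therefore

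$$\operatorname{vol}\Omega_t\lesssim\min\{\sigma,\ \sigma^K\nu^{K-1}t^{-2}\}.$$

Integrate $2t\operatorname{vol}\Omega_t$ over $0<t\le(2\sigma)^{K-1}$, splitting at $t=\nu^{K-1}$. Since $\nu\le6\sigma$, this gives

$$\iint\alpha^2\,du\,d\lambda\lesssim\sigma^K\nu^{K-1}\log(2+\sigma/\nu). \tag{9}$$

The mean of the right side of (7) is $\lesssim\sigma^{-K}\gamma^{-K}\iint\bar b\,\alpha\,du\,d\lambda$. The Cauchy–Schwarz inequality, (8), (9) and $\nu=6\gamma/\ell$ complete the proof. □

**THEOREM 6.1.** *In the setting of this section, let $0<\varepsilon\le1$. There is a deterministic algorithm that almost surely returns an efficient $\varepsilon$-solution, and whose expected number of convex subproblems is*

$$\lesssim(\sigma\varepsilon)^{-(K-1)/2}\,\log^{K/2+3}\frac{2}{\sigma\varepsilon}.$$

*Proof.* Let $J$ be the least positive integer with $2^{-J}\le(\sigma\varepsilon/(J+2))^K$. Then $J\lesssim\log(2/(\sigma\varepsilon))$. Put $\ell=\varepsilon/(J+2)$. Let $\tau_j=2^{-j}\sigma$ for $0\le j<J$, and $\tau_J=0$.

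A *decision* at a level $s\in\ell\mathbb Z$ has stages $j=0,\dots,J$. Stage $j$ runs TEST with last column $a+\tau_j\mathbf 1$ and level $s-j\ell$. Each iteration also computes a candidate that is weakly efficient for $F_a$. For $j<J$ the candidate is a maximizer of $\langle\lambda^k,F_a\rangle$, and for $j=J$ it is a lift of $x(k)$. The decision is interrupted as soon as a candidate has cost at most $s+\ell$. If all stages stop without interruption, then $v(a)>s-J\ell$.

Bisection on $\ell\mathbb Z\cap[-2,2]$ takes $\lesssim J$ decisions. It ends with a level $s$ such that $v(a)>s-J\ell$, and with a weakly efficient point of cost at most $s+2\ell$. This point is an $\varepsilon$-solution. By Lemma 4.1, its lift almost surely has the same cost. We return the lift in that case, and the point itself otherwise.

It remains to count the iterations of stage $j$ that cause no interruption. If $j<J$, then (6) gives $\gamma_k>\tau_j\ell$. If $j=J$, the lift raises the cost by more than $\ell$, so almost surely $\gamma_k>0$. Thus Lemma 5.1 gives two separated families, with $r_k>2^{-j-1}\sigma\ell$ when $j<J$. We divide their members by the size of $r_k$.

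- By Lemma 3.1, $\lesssim(\sigma\ell)^{-(K-1)/2}$ members have $r_k>\sigma\ell/2$.
- Let $\gamma=2^{-i}\sigma\ell$ with $2\le i\le\min\{j+1,J\}$. Then $j\ge1$ and $6\gamma/\ell\ge\tau_{j-1}$. The preceding stage proved that $a+\tau_{j-1}\mathbf 1\in E(s-j\ell+\ell)$. So each family has at most $M(a+\tau_j\mathbf 1,\gamma)$ members with $r_k\in(\gamma,2\gamma]$.
- Members with $r_k\le2^{-J}\sigma\ell$ occur only for $j=J$, and they are $(\ell,n)$-long. Each family has at most $N_n(A,\ell,2^{-J}\sigma\ell)$ of them. By Lemma 4.1, this has expectation $\lesssim2^{-J}\sigma^{1-K}\ell^{-K}\le1$.

These bounds do not depend on $s$, so they apply to the adaptively chosen levels. There are $\lesssim J^3$ combinations of decision, stage and value of $\gamma$. By Lemma 6.1, the expected total is $\lesssim J^{7/2}(\sigma\ell)^{-(K-1)/2}$, which is the stated bound. □

**REMARK 6.1.** Let $f$ be any continuous convex cost with $|f|\le1$ on $X$. Apply the theorem to $\{(x,t):x\in X,\ f(x)\le t\le1\}$, with cost $t$ and criteria $F(x)+ta$, where $a$ is uniform on $[-\sigma,0]^K$. When $a<0$, all weakly efficient points have $t=f(x)$. So the same bound holds for minimizing $f$ over the weakly efficient set of the criteria $F_i+a_if$. For linear $f$, this is a perturbation of each $c^i$ along the cost vector.

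## 7. Lower Bounds

Let $G=0$. We consider deterministic algorithms that know $A$, $f$ and $\varepsilon$, and that access $X$ only through *queries*. A query names a lower semicontinuous convex function $\psi:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ and receives some minimizer of $\psi$ on $X$. An algorithm is *valid* if, for every $X$ satisfying (A1) and every choice of minimizers, any point it returns is an $\varepsilon$-solution. The algorithms above are valid, with one query per subproblem.

**LEMMA 7.1.** *Let $x^1,\dots,x^N\in[-1,1]^n$ satisfy $(x^i+x^j)/2\in X$ for $i\ne j$. Suppose that each $x^i$ is weakly efficient in $X_i=\operatorname{co}(X\cup\{x^i\})$, and that $f(x^i)<v-\varepsilon$, where $v$ is the optimal value for $X$. Then no valid algorithm stops on $X$ after fewer than $N$ queries.*

*Proof.* Let $x^*$ answer a query $\psi$ on $X$. The convex set $\{\psi<\psi(x^*)\}$ misses $X$. Suppose that it contains points of $X_i$ and $X_j$ with $i\ne j$. These put positive weights on $x^i$ and $x^j$ respectively. Some convex combination of them puts equal weights on $x^i$ and $x^j$, and so lies in $X$. This is a contradiction.

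Thus each answer is correct for all but at most one $X_i$. A run with fewer than $N$ queries is therefore also a run on some $X_i$. Its output would need cost at least $v$ for $X$ and less than $v$ for $X_i$. □

**THEOREM 7.1.** *Let $n=K+1$. Every valid algorithm has the following properties.*

(i) *Let $X$ be the Euclidean ball of radius $1/2$ about $0$. For each $A$ of rank $K$, there are $c(A)>0$ and a linear $f$ with $|\nabla f|=1$ such that at least $c(A)\varepsilon^{-(K-1)}$ queries are needed for all $\varepsilon\le1/4$.*

(ii) *Let $f=x_n$, $\varepsilon\le1/2$ and $0<8\sqrt K\sigma\varepsilon\le1$. There is an $X$ such that, for all $A=(I,a)$ with $a\in[0,\sigma]^K$, at least $c_K(\sigma\varepsilon)^{-(K-1)/2}$ queries are needed, where $c_K>0$ depends only on $K$.*

(iii) *Let $f=x_n$, $A=(I,0)$ and $\varepsilon<1$. For some $X$ and some choice of minimizers, the algorithm never stops.*

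*Proof.* (i) Take $f=\langle w,\cdot\rangle$ with $|w|=1$ and $Aw=0$. The set $X_e=\{A^T\lambda/(2|A^T\lambda|):\lambda\in\Delta\}$ is a spherical simplex of dimension $K-1$ in $w^\perp$, so $v=0$. It contains at least $c(A)\varepsilon^{-(K-1)}$ points $u^i$ at mutual distance at least $4\varepsilon$.

Put $x^i=u^i-2\varepsilon w$. Since $Ax^i=Au^i$, the point $x^i$ is weakly efficient in $X_i$. Also

$$|(x^i+x^j)/2|^2=\tfrac14-\tfrac14|u^i-u^j|^2+4\varepsilon^2\le\tfrac14 .$$

Lemma 7.1 applies.

(ii) Let $D\subset\mathbb R^K$ be the ball of radius $1/2$ about $0$, let $\omega=8\sqrt K\sigma\varepsilon$, and put

$$X=\operatorname{co}\big((D\times\{0\})\cup((1-\omega)D\times\{-2\varepsilon\})\big).$$

Since $|2\varepsilon a|\le\omega/4$, we have $AX=D$, and points with $x_n<0$ map into $\operatorname{int}D$. So $v=0$.

Choose $\gtrsim\omega^{-(K-1)/2}$ points $u^i\in\operatorname{bd}D\cap\mathbb R^K_+$ at mutual distance at least $2\sqrt\omega$. Put $x^i=((1+\omega)u^i,-2\varepsilon)$. Then $\langle2u^i,Ax^i\rangle>1/2$, so $x^i$ is weakly efficient in $X_i$. The midpoints lie in $X$ because $(1+\omega)^2(1-4\omega)\le(1-\omega)^2$. Again Lemma 7.1 applies.

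(iii) With the same $D$, call $(y,t)$ *low* if $y\in\operatorname{bd}D$ and $t<0$. An adversary maintains a compact convex set $P$ without low points, with $D\times\{0\}\subset P\subset D\times[-1,0]$. It also maintains a nondegenerate closed arc $H\subset\operatorname{bd}D\cap\mathbb R^K_+$. Initially $P=D\times\{0\}$. Put

$$O(P,H)=\operatorname{co}(P\cup(H\times\{-1\})).$$

By strict convexity of $D$, the low points of $O(P,H)$ are exactly $H\times[-1,0)$.

Given a query $\psi$, choose disjoint nondegenerate closed subarcs $H_1,H_2$ of $H$. Let $x^i$ minimize $\psi$ on $H_i\times[-1,0]$, numbered so that $\psi(x^1)\le\psi(x^2)$. The midpoint $\bar x$ of $x^1,x^2$ is not low, and $\psi(\bar x)\le\psi(x^2)$. Hence $\psi$ has a minimizer $x^*$ on $O(\operatorname{co}(P\cup\{\bar x\}),H_2)$ that is not low. Answer $x^*$, and replace $(P,H)$ by $(\operatorname{co}(P\cup\{\bar x,x^*\}),H_2)$.

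The new $P$ has no low points. The sets $P$ increase, the sets $O(P,H)$ decrease, and all answers so far are correct for every compact convex set between them. The optimal value is $0$ for $P$ and $-1$ for $O(P,H)$, so a valid algorithm cannot stop. All answers are correct for the intersection $X$ of the sets $O(P,H)$. □

## 8. Conclusion

For almost every linear part of the criteria, inner approximation with lifting stops at an exactly efficient $\varepsilon$-solution. In the query model of Section 7 and under the stated random perturbations, the optimal exponent of $1/\varepsilon$ is $K-1$ when the convex cost may depend on the criteria. It is $(K-1)/2$ for a linear cost fixed in advance.

Our bounds count iterations or exactly solved convex subproblems, not the polyhedral computations in $\mathbb R^K$, and their constants depend on $K$. Two questions are not settled here. The first is whether the logarithms in Theorem 6.1 are needed. The second is whether the exponent $(K-1)/2$ extends to a fixed nonlinear convex cost under purely linear perturbations.
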